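\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\alg}{\mathsf{ALG}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\mech}{\mathcal{M}_{\mathrm{SFC}}}
\newcommand{\up}[1]{\langle #1\rangle}

\title{Tight Bounds for Deterministic Well-behaved Load Balancing\\ with Strategic Online Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selfish jobs with private sizes arrive online and must be placed on $m$ related machines of known speeds, with the goal of a small makespan. A schedule is well-behaved if no machine finishes later than a faster one, and almost well-behaved if this holds whenever the speeds differ by a factor of at least $2$. Li, Li and Wu [AAMAS 2019] proved that well-behavior forces a competitive ratio of $\Omega(\sqrt m)$. They gave an almost well-behaved mechanism that is truthful for jobs and has ratio $O(\min\{\log m,P\})$, where $P$ is the ratio of the largest to the smallest job size, and they asked whether $O(\log m)$ can be improved.

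We determine the optimal ratio for a two-parameter family of requirements. Given $\epsilon,\delta\in[0,1]$, we require that after every job, each machine's makespan is at most $1+\delta$ times that of any faster machine with at least $1+\epsilon$ times its speed. We give a deterministic posted-price mechanism with ratio
\[
O\Big(\min\Big\{\sqrt m,\ \frac1\delta,\ \frac{1+\log P}{\epsilon},\ \frac1\epsilon\Big(1+\frac{\log m}{\log(2/\epsilon)}\Big)\Big\}\Big),
\]
and a matching lower bound for all deterministic mechanisms that are truthful for jobs. In particular, any fixed $\delta>0$ permits a constant ratio. The optimal ratio is $(1+o(1))\sqrt{2m}$ for well-behaved schedules and $\Theta(\min\{\log m,1+\log P\})$ for almost well-behaved schedules. In these two cases the lower bounds also hold for non-truthful randomized algorithms that meet the requirement on every run.
\end{abstract}

\section{Introduction}\label{sec:intro}

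An instance of online load balancing consists of $m$ machines and a sequence of jobs. Machine $i$ has speed $s_i$, job $j$ has size $p_j$, and running $j$ on $i$ takes time $p_j/s_i$. Each job is placed irrevocably on one machine before the next job is revealed. The goal is to minimize the makespan, which is the time at which the last machine finishes.

Constant competitive ratios have long been known for this problem~\cite{AAFPW,BCK}. The basic algorithm is Slow-Fit~\cite{AAFPW}. It maintains an estimate of the optimum and uses the slowest machine that can finish the job within a constant multiple of the estimate.

In the strategic version, the size of a job is known only to its owner, who wants to minimize completion time plus payment. Without payments the jobs carry out the Greedy algorithm, whose ratio is $\Theta(\log m)$~\cite{AAFPW}. Feldman, Fiat and Roytman~\cite{FFR} obtained a constant ratio by posting prices that lead the jobs to follow a variant of Slow-Fit. Both mechanisms may leave a fast machine with much less work than a slow one. We ask exactly how much it costs to prevent this.

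\subsection{Well-behaved Schedules}

Epstein, Levin and van Stee~\cite{ELS} used schedules whose workloads are ordered by speed to design offline mechanisms for selfish machines. Li, Li and Wu~\cite{LLW} brought the notion online as a form of fairness between machines, and strengthened it from workloads to makespans. They call a schedule \emph{well-behaved} if the makespans of the machines are ordered by speed, and \emph{almost well-behaved} if this holds for speeds that differ by a factor of at least $2$. The following definition contains both notions. Here $C_i$ is the makespan of machine $i$, that is, its workload divided by $s_i$.

\begin{definition}\label{def:wb}
Let $\epsilon,\delta\in[0,1]$. A schedule is \emph{$(\epsilon,\delta)$-well-behaved} if
\[
C_{i'}\le(1+\delta)\,C_i\qquad\text{whenever } s_i>s_{i'} \text{ and } s_i\ge(1+\epsilon)s_{i'} .
\]
An online algorithm is $(\epsilon,\delta)$-well-behaved if its schedule has this property after every job. For a randomized algorithm, this is required on every run.
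\end{definition}

Well-behavior is the case $(0,0)$, and almost well-behavior is the case $(1,0)$. Li et al.\ proved a lower bound of $\Omega(\sqrt m)$ for the first case, without a matching algorithm. Their main theorem gives an almost well-behaved mechanism that is truthful for jobs and has ratio $O(\min\{\log m,P\})$, where $P$ bounds $p_{\max}/p_{\min}$. They left open whether $O(\log m)$ can be improved.

Their mechanism rounds speeds down to powers of $2$ and orders the makespans computed from the rounded speeds. For the true speeds, this yields the guarantee $(1,1)$. All makespans in this paper refer to true speeds, and our results cover both readings of their theorem.

\subsection{Our Results}

For $m\ge2$, $P\in[1,\infty]$ and $\epsilon,\delta\in[0,1]$, let
\begin{equation}\label{eq:R}
R=\min\Big\{\sqrt m,\ \frac1\delta,\ \frac{\Lambda}{\epsilon}\Big\},
\qquad\text{where}\quad
\Lambda=1+\min\Big\{\log P,\ \frac{\log m}{\log(2/\epsilon)}\Big\}.
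\end{equation}
The second term of $R$ is infinite if $\delta=0$, and the third is infinite if $\epsilon=0$. Competitive ratios are taken over instances with $m$ machines and $p_{\max}/p_{\min}\le P$. All hidden constants are absolute.

We start with the lower bounds.

\begin{theorem}[Hardness]\label{th:hardness}
Every deterministic $(\epsilon,\delta)$-well-behaved mechanism that is truthful for jobs has competitive ratio $\Omega(R)$. If $\epsilon=0$ or $\epsilon>1/2$, the same bound holds for all $(\epsilon,\delta)$-well-behaved algorithms, including randomized and non-truthful ones. If $\epsilon=\delta=0$, every such algorithm has ratio at least $\sqrt{2m}-1/2$, even on unit jobs.
\end{theorem}

Our main result is a single mechanism that meets these bounds.

\begin{theorem}\label{th:main}
For all $\epsilon,\delta\in[0,1]$ there is a deterministic posted-price mechanism that is truthful for jobs, $(\epsilon,\delta)$-well-behaved and $O(R)$-competitive. It does not need to know $P$. If $\delta=0$, its ratio is also at most $\sqrt{2m}+O(m^{1/4})$.
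\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
$(\epsilon,\delta)$ & Li et al.~\cite{LLW} & Optimal ratio (this paper)\\
\midrule
$(0,0)$ & $\Omega(\sqrt m)$ and $O(m)$ & $(1+o(1))\sqrt{2m}$\\[2pt]
$(1,0)$ & $O(\min\{\log m,P\})$, rounded speeds & $\Theta(\min\{\log m,\,1+\log P\})$\\[2pt]
$(1,1)$ & $O(\min\{\log m,P\})$ & $\Theta(1)$\\[2pt]
$(0,\delta)$ & & $\Theta(\min\{\sqrt m,\,1/\delta\})$\\[2pt]
$(\epsilon,0)$, $\epsilon\ge m^{-1/2}$, $P=\infty$ & & $\Theta\big(\frac{\log m}{\epsilon\log(2/\epsilon)}\big)$\\
\bottomrule
\end{tabular}
\caption{Competitive ratios of deterministic mechanisms that are truthful for jobs.}\label{tab}
\end{table}

Table~\ref{tab} lists some special cases, which answer the question of Li et al. If makespans are compared exactly, their dependence on $m$ is optimal, while their dependence on $P$ improves from linear to logarithmic. If makespans are compared up to any fixed factor $1+\delta>1$, the ratio drops to a constant, even when \emph{all} pairs of distinct speeds are compared. Taking $\delta=\epsilon>0$ also gives ratio $O(1/\epsilon)$ with workloads ordered, as in~\cite{ELS}, whenever speeds differ by a factor of at least $1+\epsilon$. Like the mechanism of~\cite{LLW}, ours is \emph{fair}: the workloads of two machines of equal speed differ by at most one job.

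\paragraph{Our Technique.}
The prices in~\cite{LLW} send a job to some machine that preserves well-behavior. Ours send it to the slowest class of machines that has room for it, where the room of a class is determined by the makespans of the faster classes. This is a version of Slow-Fit in which every class has its own ceiling. We price it by the method of Feldman et al.~\cite{FFR}, which also underlies our use of a least loaded representative in each class.

The analysis builds on the volume argument for Greedy~\cite{AAFPW,LLW}: among the last jobs on the fast machines, some job must be small. Since that job passed over the slower classes, it bounds all the gaps between them at once. Applying this at different scales gives three of our four bounds. For the bound $O(1/\delta)$ we round the ceilings up to powers of $1+\delta$, which takes the place of doubling in Slow-Fit.

The main difficulty on the hardness side is to force a loss of $1/\epsilon$ many times over. Small jobs let an algorithm level the makespans of machines with similar speeds, while too many large jobs raise the optimum. We use truthfulness, through a fixed-point argument in the style of Tarski's theorem, to control the size of every job that certain machines receive. We control a machine only when its load is close to a prescribed limit, which keeps the number of large jobs small.

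\subsection{Other Related Work}

\paragraph{Selfish Machines.}
Archer and Tardos~\cite{AT} characterized truthfulness for machines with private speeds, and deterministic truthful approximation schemes are known offline~\cite{CK,ELS}. Online, Wang, Xu and Zhang~\cite{WXZ} gave a randomized $O(\log m)$-competitive mechanism that is truthful in expectation for both jobs and machines. It is well-behaved in expectation, whereas we constrain the realized schedule. We treat speeds as public and make no claim of truthfulness for machines.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$. Machines are indexed so that $s_1\ge\dots\ge s_m>0$, and $S_k=s_1+\dots+s_k$. Jobs have positive sizes and are all available at time $0$. Each machine runs its jobs in order of arrival, without idling. Let $F_j$ be the completion time of job $j$, let $C_i(j)$ be the makespan of machine $i$ just before $j$ arrives, and let $C_i$ be its final makespan. We write $\alg=\max_i C_i$. The benchmark $\opt$ is the optimal offline makespan, with no requirement of well-behavior.

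\paragraph{Mechanism.}
When a job reports a size, the mechanism immediately chooses a machine and a charge. The cost of the job is its true completion time plus the charge. The mechanism is \emph{truthful} if, after every history, reporting the true size minimizes this cost. A \emph{posted-price} mechanism fixes prices $\rho_i(j)$ before job $j$ arrives, and the job takes a machine that minimizes $C_i(j)+p_j/s_i+\rho_i(j)$. Such a mechanism is truthful, because the job cannot influence the prices it faces.

\subsection{Monotone Assignment}

Our lower bound uses truthfulness only through the following standard fact; see~\cite{WXZ}.

\begin{lemma}\label{lem:monotone}
Fix a deterministic truthful mechanism and a history. The speed of the machine that receives the next job is a non-decreasing function of the job's size.
\end{lemma}
\begin{proof}
Suppose that reports $p<p'$ lead to speeds $s$ and $s'$. Let $A$ and $A'$ be the corresponding sums of waiting time and charge. Truthfulness gives $A+p/s\le A'+p/s'$ and $A'+p'/s'\le A+p'/s$. Adding these yields $(p'-p)(1/s'-1/s)\le0$.
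\end{proof}

\section{Hardness of Well-behaved Schedules}\label{sec:hardness}

We prove Theorem~\ref{th:hardness} with three constructions. The first two use a fixed job sequence and bound the makespan of every run, so they apply to randomized and non-truthful algorithms.

\subsection{Close Speeds}

The first construction adapts the staircase argument of~\cite{LLW} to unit jobs.

\begin{lemma}\label{lem:stair}
On unit jobs, every $(\epsilon,\delta)$-well-behaved algorithm has competitive ratio at least $\frac1e\min\{\sqrt m,1/\epsilon,1/\delta\}$. If $\epsilon=\delta=0$, the ratio is at least $\sqrt{2m}-1/2$.
\end{lemma}
\begin{proof}
Let $\eta=\max\{\epsilon,\delta\}$ and $\beta>1+\eta$. Let $k\ge2$ be an integer with $k(k-1)/2<m$; then $k\le m$. Set $s_i=\beta^{\max\{k-i,0\}}$ and release $k(k-1)/2+1\le m$ unit jobs. Clearly $\opt\le1$.

Let $n_i$ be the number of jobs on machine $i$. If $s_i>s_{i'}$ and $n_{i'}>0$, then $n_i\ge\beta n_{i'}/(1+\delta)>n_{i'}$. So if $n_1\le k-1$, then $n_i\le\max\{k-i,0\}$ for all $i$, and at most $k(k-1)/2$ jobs are assigned. Hence $n_1\ge k$ and $\alg\ge k/\beta^{k-1}$. Letting $\beta$ decrease to $1+\eta$, the ratio is at least $k/(1+\eta)^{k-1}$.

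The largest admissible value $k_0$ of $k$ satisfies $k_0(k_0+1)\ge2m$, so $k_0\ge\sqrt{2m}-1/2\ge\sqrt m$. If $\eta=0$, take $k=k_0$. Otherwise take $k=\min\{k_0,\lfloor1/\eta\rfloor+1\}$, for which $(1+\eta)^{k-1}\le e$.
\end{proof}

\subsection{Speeds That Are Powers of Two}

The second construction uses geometrically growing groups of machines and increasing job sizes, as does the lower bound for Greedy~\cite{AAFPW}. All speeds are powers of $2$, so rounding them has no effect.

\begin{lemma}\label{lem:log}
Let $K\ge1$ be an integer with $m\ge8^K$, $P\ge2^K$ and $\delta K\le1$. Every $(1,\delta)$-well-behaved algorithm has competitive ratio at least $K/(2e)$.
\end{lemma}
\begin{proof}
For $g=0,\dots,K-1$, group $g$ consists of $8^g$ machines of speed $2^{-g}$. All other machines have speed $4^{-K}$. Jobs arrive in phases $k=K-1,K-2,\dots,0$, and phase $k$ consists of $8^k$ jobs of size $2^{-k}$. Thus $\opt\le1$. A job placed outside the groups takes time more than $2^K$, so we may assume that this never happens.

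We claim that during phase $k$, the makespan of some machine in some group $g_k$ grows by at least $2^{|g_k-k|}$. We call this machine the \emph{witness} of the phase. The claim is immediate if a job of the phase goes to a group $g\ge k$. Otherwise, the groups $g<k$ receive total size $4^k$. Group $g$ has total speed $4^g$, so without a witness they would receive at most $\sum_{g<k}4^g2^{k-g}<4^k$. This proves the claim.

Let $I_k$ be the set of integers between $k$ and $g_k$, inclusive. The witness of phase $k$ gains at least $2^{|I_k|-1}\ge|I_k|$. The intervals $I_k$ cover $\{0,\dots,K-1\}$. Take a minimal subcover and sort it by left endpoint. By minimality, only consecutive intervals can intersect. So either those in odd positions or those in even positions form a disjoint family $I_{k_1},\dots,I_{k_z}$ of total cardinality at least $K/2$. Order it so that $k_1>\dots>k_z$. Disjointness gives $g_{k_1}>\dots>g_{k_z}$.

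Phase $k_{t+1}$ comes after phase $k_t$, and its witness is at least twice as fast. Hence this witness starts its phase with at least $1/(1+\delta)$ times the makespan that the previous witness had at the end of phase $k_t$. By induction,
\[
\alg\ge(1+\delta)^{-K}\sum_{t=1}^z|I_{k_t}|\ge\frac{K}{2e}.\qedhere
\]
\end{proof}

\subsection{Truthful Mechanisms}

Against a truthful mechanism, we can stack $K$ staircases on top of one another while the optimum stays constant.

\begin{lemma}\label{lem:truthful}
Let $n\ge2$ and $K\ge1$ be integers with $\epsilon\le1/n$, $\delta<1/(nK)$, $m\ge(6n)^{K+1}$ and $P\ge4^K$. Every deterministic truthful $(\epsilon,\delta)$-well-behaved mechanism has competitive ratio at least $nK/50$.
\end{lemma}
\begin{proof}
\emph{The machines.}
Let $N=nK$ and $\beta=1+1/n$, so that $\beta^n\le e$ and $\beta^{n+1}\le4$. Each machine has a \emph{rank} $i\in\{0,\dots,N\}$. Its speed is $u_i/\tau_i$, where
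\[
u_i=\beta^{-i},\qquad \tau_i=(1+1/N)^i\in[1,e].
\]
For $k\in[K]$, rank $kn$ consists of $M_k=n(6n)^k$ machines and is called \emph{pool $k$}. Every other rank $i$, including rank $0$, consists of one machine, called \emph{gate $i$}. This uses at most $nK+2n(6n)^K\le(6n)^{K+1}$ machines. Any remaining machines are added to pool $K$.

The \emph{height} $x_v$ of a machine $v$ of rank $i$ is its current workload divided by $u_i$, so its makespan is $\tau_ix_v$. We write $x_i$ for the height of gate $i$. Speeds of different ranks differ by a factor greater than $1+\epsilon$, and $\tau_{i+1}/\tau_i>1+\delta$. So at all times, Definition~\ref{def:wb} gives
\begin{equation}\label{eq:strict}
x_v>x_w\qquad\text{whenever $v$ has smaller rank than $w$ and $x_w>0$.}
\end{equation}
The \emph{barrier} $h_i$ of rank $i$ is the number of gates of rank greater than $i$. Thus $h_0=K(n-1)$ and $h_N=0$. The barriers of consecutive gates differ by $1$, and pool $k$ has the same barrier as gate $kn-1$.

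\medskip\noindent\emph{The jobs.}
The \emph{slack} of gate $i$ is $d_i=h_i-x_i$. The gate becomes \emph{locked} as soon as $d_i\le n+1$, and at that moment we fix its \emph{step} $t_i$. If it is locked from the start, $t_i=1$. Otherwise $t_i$ is its slack at the moment of locking, divided by $n$.

A \emph{type} is either the rank of a locked gate or the rank $N$. The size of type $i$ is $q_i=t_iu_i$, where $t_N=1$. Given the current history, let $f(p)$ be the rank to which the mechanism would send a job of size $p$. While $x_0<h_0$, the adversary repeats the following step.
\begin{quote}
Find the smallest type $i$ with $f(q_i)\le i$, and release a job of size $q_i$. We call it a job of type $i$.
\end{quote}
Such a type exists because $f(q_N)\le N$. We show that two invariants hold throughout.
\begin{enumerate}
\item[(I1)] The height of every machine is at most the barrier of its rank.
\item[(I2)] Every locked gate $i$ has $t_i\in[1,\beta]$, and $d_i$ is an integer multiple of $t_i$.
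\end{enumerate}
Both hold initially. Suppose that they hold when a job of type $i$ is released, and let $l=f(q_i)\le i$. If $l<i$, then $q_i\le\beta u_i\le u_l$. There are three cases.
\begin{itemize}
\item \emph{Rank $l$ is a pool.} By~\eqref{eq:strict}, the new height of the receiving machine is less than $x_{l-1}\le h_{l-1}=h_l$.

\item \emph{Rank $l$ is an unlocked gate.} Then $l<i$, so the height of the gate grows by at most $1$, and its slack remains greater than $n$. If the gate becomes locked, then $d_l\in(n,n+1]$, so $t_l\in(1,\beta]$ and $d_l=nt_l$.

\item \emph{Rank $l$ is a locked gate.} If $l<i$, then $q_l\ge u_l\ge q_i$, and Lemma~\ref{lem:monotone} gives $f(q_l)\le f(q_i)=l$. This contradicts the choice of $i$. Hence $l=i$, and the slack drops by exactly $t_i$. By (I2), it remains to exclude that the slack was $0$. In that case $i\neq0$, since $x_0<h_0$. The new height of gate $i$ would be at least $h_i+1$, which is the barrier of the preceding gate. By (I1) for that gate, this contradicts~\eqref{eq:strict}.
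\end{itemize}
So the invariants are preserved. Every job has size at least $u_N$, and (I1) bounds the total workload. The process therefore stops, and then
\[
\alg\ge x_0=h_0=K(n-1)\ge nK/2 .
\]
All sizes considered lie in $[u_N,\beta u_0]$, so they differ by a factor of at most $\beta^{N+1}\le4^K\le P$.

\medskip\noindent\emph{The optimum.}
For $k\in[K]$, let $J_k$ be the set of jobs whose type lies in $[(k-1)n,kn]$. These sets partition the jobs, since $N$ is the only pool rank that is a type. We show that $J_k$ fits on pool $k$ with constant makespan. Each job in $J_k$ has size at most $\beta^{n+1}u_{kn}\le4u_{kn}$.

Suppose that the mechanism puts a job of $J_k$, of type $i$, on a machine $v$ of rank $l$. We have $l\le i$, and pool $K$ stays empty by (I1), so $l<kn$. Just before this assignment,
\[
x_v\ge h_{kn}-n-1 .
\]
This is trivial if $i=N$. Otherwise gate $i$ is locked, and~\eqref{eq:strict} gives $x_v\ge x_i\ge h_i-n-1\ge h_{kn}-n-1$. At the end, $x_v\le h_l\le h_{kn}+kn-l$. Hence the jobs of $J_k$ on $v$ have total size at most $(kn-l+n+1)u_l$.

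For $c\in[k]$, the ranks $l$ with $(k-c)n\le l<(k-c+1)n$ contain at most $2n(6n)^{k-c}$ machines in total. For these ranks, $kn-l+n+1\le3cn$ and $u_l\le e^cu_{kn}$. Writing $y=e/(6n)<1/4$, we obtain
\[
\sum_{j\in J_k}p_j\le\sum_{c=1}^k2n(6n)^{k-c}\cdot3cn\cdot e^cu_{kn}
\le 6nM_ku_{kn}\cdot\frac{y}{(1-y)^2}\le\frac{16e}{9}M_ku_{kn}<5M_ku_{kn}.
\]
Now place each job of $J_k$ on a least loaded machine of pool $k$. Every workload in the pool is at most $5u_{kn}+4u_{kn}$, so every makespan is at most $9\tau_{kn}\le9e<25$. Thus $\opt<25$, and $\alg/\opt\ge nK/50$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hardness}]
If $\epsilon R<5$, which includes the case $\epsilon=0$, Lemma~\ref{lem:stair} gives a lower bound of $R/(5e)$ for all algorithms. It also gives the bound for $\epsilon=\delta=0$.

Suppose that $\epsilon R\ge5$, and let $K=\lfloor\epsilon R/5\rfloor\ge\epsilon R/10$. By~\eqref{eq:R}, we have $\Lambda-1\ge5K-1\ge4K$ and $\delta R\le1$. Hence
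\[
m\ge(2/\epsilon)^{4K}\ge16^K,\qquad P\ge16^K,\qquad \delta K/\epsilon\le1/5 .
\]
If $\epsilon>1/2$, apply Lemma~\ref{lem:log}, noting that $(\epsilon,\delta)$-well-behavior implies $(1,\delta)$-well-behavior. This gives $K/(2e)=\Omega(R)$ for all algorithms.

If $\epsilon\le1/2$, let $n=\lfloor1/\epsilon\rfloor\ge\max\{2,1/(2\epsilon)\}$. Then $6n\le(2/\epsilon)^2$, so $(6n)^{K+1}\le(2/\epsilon)^{4K}\le m$. Also $\delta nK\le1/5$. Lemma~\ref{lem:truthful} gives a lower bound of $nK/50\ge R/1000$.
\end{proof}

\section{A Well-behaved Mechanism}\label{sec:mechanism}

In this section we prove Theorem~\ref{th:main}. We call the mechanism $\mech$, for ``slowest feasible class''.

\subsection{Speed Classes and Rounded Makespans}

If $\epsilon>0$, two machines belong to the same \emph{class} when they have the same value of $\lfloor\log_{1+\epsilon}s_i\rfloor$. If $\epsilon=0$, they belong to the same class when they have the same speed. Let $G_1,G_2,\dots$ be the non-empty classes, from fastest to slowest. Speeds within a class differ by a factor of at most $1+\epsilon\le2$. Any two machines compared in Definition~\ref{def:wb} lie in different classes.

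If $x>0$ and $\delta>0$, let $\up{x}$ be the smallest integer power of $1+\delta$ that is at least $x$. If $x=0$ or $\delta=0$, let $\up{x}=x$. This map is non-decreasing, and $x\le\up{x}\le(1+\delta)x$.

\begin{definition}
At any moment, the \emph{representative} $r_a$ of class $G_a$ is a machine of minimum makespan in $G_a$, with ties broken in a fixed order. Let $\lambda_a$ be its makespan. The \emph{ceiling} $T_a$ and the \emph{room} $\theta_a$ of the class are given by
\[
T_1=\infty,\qquad T_{a+1}=\min\{T_a,\up{\lambda_a}\},\qquad \theta_a=s_{r_a}(T_a-\lambda_a).
\]
\end{definition}

We want each job to go to the representative of the slowest class that has room for it.

\subsection{Dynamic Prices on Machines}

\paragraph{Mechanism $\mech$.}
Consider the moment before job $j$ arrives. Call class $G_a$ \emph{open} if $\theta_a>\theta_b$ for all $b>a$. The slowest and the fastest class are always open. Let $a_1>\dots>a_z=1$ be the indices of the open classes, and let $i_1,\dots,i_z$ be their representatives. Speeds and rooms both increase strictly along this list. Define
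\[
B_1=\max_iC_i(j),\qquad B_{l+1}=B_l+\theta_{a_l}\Big(\frac1{s_{i_l}}-\frac1{s_{i_{l+1}}}\Big)\quad(1\le l<z).
\]
The mechanism posts the price $B_l-C_{i_l}(j)$ on machine $i_l$, and an infinite price on all other machines. The job takes a machine of minimum cost and may break ties arbitrarily.

\medskip
The prices do not depend on $p_j$, so $\mech$ is truthful.

\paragraph{Example.}
Let $\epsilon=1$ and $\delta=0$, and suppose that machines of speeds $4,2,1$ have makespans $3,1,0$. Their rooms are $\infty,4,1$, and their prices are $1.5,2.5,3$. A job of size $2$ faces costs $5,4.5,5$. It takes the second machine, which is the slowest one with room for it.

\begin{lemma}\label{lem:choice}
Suppose that job $j$ chooses class $G_a$. With all quantities taken just before $j$ arrives,
\[
F_j\le T_a\qquad\text{and}\qquad \lambda_b\ge T_b-\frac{p_j}{s_{r_b}}\quad\text{for all } b>a .
\]
\end{lemma}
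\begin{proof}
The two claims say that $p_j\le\theta_a$ and that $p_j\ge\theta_b$ for all $b>a$. The cost of machine $i_l$ is $c_l=B_l+p_j/s_{i_l}$, so
\[
c_{l+1}-c_l=(\theta_{a_l}-p_j)\Big(\frac1{s_{i_l}}-\frac1{s_{i_{l+1}}}\Big).
\]
Let $a=a_l$. If $l=z$, then $\theta_a=\infty$. Otherwise $c_l\le c_{l+1}$ gives $p_j\le\theta_a$.

If $l=1$, there is no slower class. Otherwise $c_l\le c_{l-1}$ gives $p_j\ge\theta_{a_{l-1}}$. The largest index $b>a$ that attains $\max_{b>a}\theta_b$ belongs to an open class, so this maximum equals $\theta_{a_{l-1}}$.
\end{proof}

\begin{lemma}\label{lem:wb}
Mechanism $\mech$ is $(\epsilon,\delta)$-well-behaved and fair, and its prices are non-negative.
\end{lemma}
\begin{proof}
Ceilings never decrease. So by Lemma~\ref{lem:choice}, no makespan ever exceeds the ceiling of its class. In particular, rooms are non-negative, and hence so are prices. Moreover, at all times,
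\begin{equation}\label{eq:rounded}
C_{i'}\le\up{C_i}\le(1+\delta)C_i\qquad\text{if $i$ lies in a faster class than $i'$.}
\end{equation}
This is the required well-behavior. Finally, a machine receives a job only when it has minimum makespan in its class. So its workload without its last job is at most the workload of any machine of the same speed.
\end{proof}

\subsection{Competitive Ratio}

Every job has size at most $s_1\opt$, so it takes time at most $2\,\opt$ on any machine of $G_1$. Since jobs go to representatives, any two makespans in $G_1$ differ by at most $2\,\opt$. Together with~\eqref{eq:rounded}, this gives
\begin{equation}\label{eq:top}
\alg\le(1+\delta)C_1+2\,\opt .
\end{equation}
Let $X_k=\min_{i\le k}C_i$. Then $X_1=C_1$. Also $X_m\le\opt$, because the total size of all jobs is at most $S_m\opt$. Let $\kappa_i=\min\{i+1,4/\epsilon\}$.

\paragraph{Proof Outline.}
Lemma~\ref{lem:onejob} shows that a small job that finishes late forces large makespans on the slower machines. Lemma~\ref{lem:step} finds such a job by comparing volumes. From these we derive the bounds in terms of $m$, $\epsilon$ and $P$. The bound in terms of $\delta$ comes last and uses the rounding of the ceilings.

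\begin{lemma}\label{lem:onejob}
If job $j$ is assigned to class $G_a$, and machine $i$ lies in a class $G_b$ with $b\ge a$, then $C_i\ge F_j-\kappa_i\,p_j/s_i$.
\end{lemma}
\begin{proof}
Consider the moment before $j$ arrives, and let $w_c=p_j/s_{r_c}$. We show by induction on $b\ge a$ that
\[
\min\{T_b,\lambda_b\}\ge F_j-\sum_{c=a}^bw_c .
\]
For $b=a$, we have $T_a\ge F_j$ and $\lambda_a=F_j-w_a$. For $b>a$, we have $T_b\ge\min\{T_{b-1},\lambda_{b-1}\}$ by definition, and $\lambda_b\ge T_b-w_b$ by Lemma~\ref{lem:choice}. This completes the induction.

As $C_i\ge\lambda_b$, it remains to show that $\sum_{c=a}^bs_i/s_{r_c}\le\kappa_i$. By the definition of the classes, the term with $c=b-d$ is at most $(1+\epsilon)^{1-d}$. This is at most $2$ for $d=0$ and at most $1$ for $d\ge1$. So the sum is at most $b+1\le i+1$. If $\epsilon>0$, it is also at most $\sum_{d\ge0}(1+\epsilon)^{1-d}=(1+\epsilon)^2/\epsilon\le4/\epsilon$.
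\end{proof}

\begin{lemma}\label{lem:step}
Let $k\in[m]$ and $D,\sigma>0$. If the machines of speed greater than $\sigma$ have total speed less than $DS_k$, then every machine $i$ satisfies
\[
C_i\ge X_k-\Big(D+\frac{\kappa_i\sigma}{s_i}\Big)\opt .
\]
In particular, for $k\le l\le m$,
\begin{equation}\label{eq:step}
C_i\ge X_k-\Big(\frac lk+\kappa_i\Big)\opt\qquad\text{for all } i\le l .
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $i>k$ and $X_k>D\cdot\opt$, as the claim is trivial otherwise. The jobs on machines $1,\dots,k$ that finish after time $X_k-D\cdot\opt$ have total size at least $DS_k\opt$. An optimal schedule runs all jobs larger than $\sigma\cdot\opt$ on machines of speed greater than $\sigma$, so those jobs have total size less than $DS_k\opt$. Hence some job $j$ on machines $1,\dots,k$ has $F_j>X_k-D\cdot\opt$ and $p_j\le\sigma\cdot\opt$. The first claim follows from Lemma~\ref{lem:onejob}.

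For~\eqref{eq:step}, take $\sigma=s_l$ and $D=l/k$. The machines of speed greater than $s_l$ have total speed less than $S_l\le(l/k)S_k$.
\end{proof}

\begin{lemma}\label{lem:sqrt}
We have $C_1\le\big(\sqrt{2m}+O(m^{1/4})\big)\opt$.
\end{lemma}
\begin{proof}
Let $k=\lceil m^{1/4}\rceil$ and $l=\lceil\sqrt{2m}\,\rceil$, so that $k\le l\le m$. Applying~\eqref{eq:step} to the pair $(1,k)$ gives $X_k\ge C_1-(2k+1)\opt$.

Suppose that $X_k\ge(l+l/k+2)\opt$. Applying~\eqref{eq:step} to the pair $(k,l)$ gives $C_i\ge(l+1-i)\opt$ for all $i\le l$. Since $S_t\ge(t/m)S_m$ for all $t\in[m]$, the total size of the jobs is at least
\[
\opt\sum_{i=1}^l(l+1-i)s_i=\opt\sum_{t=1}^lS_t\ge\frac{l(l+1)}{2m}S_m\opt>S_m\opt ,
\]
which is impossible. Hence $C_1<(l+l/k+2k+3)\opt$.
\end{proof}

\begin{lemma}\label{lem:logm}
If $\epsilon>0$, then $C_1\le\big(1+\frac7\epsilon\big\lceil\frac{\log m}{\log(2/\epsilon)}\big\rceil\big)\opt$.
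\end{lemma}
\begin{proof}
Let $k_t=\min\{\lceil2/\epsilon\rceil^t,m\}$ for $t\ge0$. Then $k_{t+1}/k_t\le3/\epsilon$, so~\eqref{eq:step} gives $X_{k_{t+1}}\ge X_{k_t}-(7/\epsilon)\opt$. We have $k_0=1$, and $k_t=m$ for $t=\lceil\log m/\log(2/\epsilon)\rceil$. The claim follows from $X_1=C_1$ and $X_m\le\opt$.
\end{proof}

\begin{lemma}\label{lem:logP}
If $\epsilon>0$ and $P<\infty$, then $C_1\le\big(1+\frac4\epsilon+\frac{10}\epsilon\lceil\log P\rceil\big)\opt$.
\end{lemma}
\begin{proof}
We may assume that $C_1>0$. Let $p_{\max}$ and $p_{\min}$ be the largest and the smallest size in the instance, and let $\sigma_t=2^{-t}p_{\max}/\opt\le s_1$ for $t\ge0$. Let $k_t\ge1$ be the number of machines of speed at least $\sigma_t$.

Lemma~\ref{lem:onejob}, applied to the last job on machine $1$, gives $X_{k_0}\ge C_1-(4/\epsilon)\opt$. Lemma~\ref{lem:step}, applied with $k=k_t$, $\sigma=\sigma_t$ and $D=2$, gives
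\[
X_{k_{t+1}}\ge X_{k_t}-(2+8/\epsilon)\opt\ge X_{k_t}-(10/\epsilon)\opt .
\]
For $t=\lceil\log P\rceil$ we have $\sigma_t\le p_{\min}/\opt$, so an optimal schedule uses only the first $k_t$ machines. The total size of the jobs is then at most $S_{k_t}\opt$, and therefore $X_{k_t}\le\opt$.
\end{proof}

In the last three proofs, losses accumulate as we move to slower classes. When $\delta>0$ and the makespans are large, rounding up cancels each loss before the next one occurs.

\begin{lemma}\label{lem:delta}
If $\delta>0$, then $\alg\le(24/\delta)\opt$.
\end{lemma}
\begin{proof}
Let $Z=\up{6\,\opt/\delta}$ and $Y=(1+\delta)Z$. These are consecutive powers of $1+\delta$, with $Y-Z\ge6\,\opt$ and $Y\le(24/\delta)\opt$. Suppose that $\alg>Y$. Call a class \emph{full} if all its machines have final makespan at least $Y-2\,\opt$.

Class $G_1$ is full. Indeed, if a machine of $G_1$ has makespan greater than $Y$, this holds because makespans in $G_1$ differ by at most $2\,\opt$. If a machine outside $G_1$ has makespan greater than $Y$, then~\eqref{eq:rounded} gives $\up{C_i}>Y$, and hence $C_i>Y$, for all $i\in G_1$. On the other hand, $X_m\le\opt$, so some class is not full. Let $G_b$ be the first such class, and let $S>0$ be the total speed of $G_1,\dots,G_{b-1}$.

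The jobs in these $b-1$ classes that finish after time $Z+2\,\opt$ have total size at least $(Y-Z-4\,\opt)S>S\cdot\opt$. So an optimal schedule runs one of them, say $j$, in $G_b$ or in a slower class. It follows that $j$ takes time at most $2\,\opt$ on every machine of $G_1,\dots,G_b$.

Let $G_a$, with $a<b$, be the class that $j$ chose, and consider the moment before $j$ arrived. Then $\lambda_a\ge F_j-2\,\opt>Z$ and $T_a\ge F_j>Z$. Since $T_a$ is infinite or a power of $1+\delta$, we get $T_a\ge Y$. Now suppose that $T_c\ge Y$ and $\lambda_c>Z$ for some $c$ with $a\le c<b$. Then $T_{c+1}=\min\{T_c,\up{\lambda_c}\}\ge Y$, and Lemma~\ref{lem:choice} gives
\[
\lambda_{c+1}\ge Y-2\,\opt>Z .
\]
By induction, $\lambda_b\ge Y-2\,\opt$. So $G_b$ is full, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Mechanism $\mech$ is a deterministic posted-price mechanism whose definition does not involve $P$. It is $(\epsilon,\delta)$-well-behaved by Lemma~\ref{lem:wb}. Inequality~\eqref{eq:top} and Lemmas~\ref{lem:sqrt}--\ref{lem:logP} bound its ratio by $O(\min\{\sqrt m,\Lambda/\epsilon\})$, and Lemma~\ref{lem:delta} bounds it by $24/\delta$. For $\delta=0$, inequality~\eqref{eq:top} and Lemma~\ref{lem:sqrt} give the bound $\sqrt{2m}+O(m^{1/4})$.
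\end{proof}

\section{Conclusion}

We have determined, up to an absolute constant, the best competitive ratio of a deterministic $(\epsilon,\delta)$-well-behaved mechanism that is truthful for jobs. The result holds for all $\epsilon,\delta\in[0,1]$, every number of machines and every range of job sizes. For exact well-behavior we also obtained the leading constant.

For $\epsilon\le1/2$, the lower bound of Lemma~\ref{lem:truthful} uses both determinism and truthfulness. It remains open whether dropping either assumption allows an asymptotically better ratio when $\epsilon$ tends to $0$ more slowly than $m^{-1/2}$.

\begin{thebibliography}{9}

\bibitem{AT}
A.~Archer and \'E.~Tardos.
Truthful mechanisms for one-parameter agents.
In \emph{FOCS}, 2001.

\bibitem{AAFPW}
J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin and O.~Waarts.
On-line routing of virtual circuits with applications to load balancing and machine scheduling.
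\emph{Journal of the ACM}, 44(3):486--504, 1997.

\bibitem{BCK}
P.~Berman, M.~Charikar and M.~Karpinski.
On-line load balancing for related machines.
\emph{Journal of Algorithms}, 35(1), 2000.

\bibitem{CK}
G.~Christodoulou and A.~Kov\'acs.
A deterministic truthful PTAS for scheduling related machines.
\emph{SIAM Journal on Computing}, 42(4), 2013.

\bibitem{ELS}
L.~Epstein, A.~Levin and R.~van Stee.
A unified approach to truthful scheduling on related machines.
\emph{Mathematics of Operations Research}, 41(1), 2016.

\bibitem{FFR}
M.~Feldman, A.~Fiat and A.~Roytman.
Makespan minimization via posted prices.
In \emph{EC}, 2017. arXiv:1705.01965.

\bibitem{LLW}
B.~Li, M.~Li and X.~Wu.
Well-behaved online load balancing against strategic jobs.
In \emph{AAMAS}, 2019. arXiv:1909.04481. A journal version appeared in 2023; results are quoted from the arXiv version.

\bibitem{WXZ}
W.~Wang, C.~Xu and Y.~Zhang.
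Online selfish load balancing.
arXiv:2412.20711.

\end{thebibliography}

\end{document}
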